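\documentclass[prd,aps,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Hol}{Hol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The Local Efficiency of Quantum Joint Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Each marginal of a classical joint type is itself a type, and obeys Sanov's bound at the full rate. We ask how much of this property can be added to Grootveld's quantum method of types. Our figure of merit is the fraction of Keyl's rate that one empirical operator can guarantee on every subsystem in a prescribed family, for small deviations from arbitrary full-rank states. Grootveld's operator guarantees every fraction below $1/2$. We prove that $1/2$ can be exceeded if and only if any two of the subsystems are nested or disjoint. The optimal fraction is $2/3$ for a system together with one proper part of it, and $1/2+\Theta(1/\log h)$ for a chain of $h$ nested subsystems. The converse bounds cover all collective measurements, and the results hold for all finite local dimensions of at least two.
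\end{abstract}
\maketitle

\section{Introduction}

Much of the strength of the classical method of types comes from joint types \cite{Csiszar}. One empirical distribution describes a multipartite sample, and each of its marginals is the empirical distribution of the corresponding part. The same object therefore satisfies the optimal large-deviation bound on all subsystems.

Grootveld \cite{Grootveld} recently built a quantum method of types by discretizing Keyl's measurement \cite{Keyl}. Its rate is the reverse relative entropy $D_R$, which is the best rate available to a consistent covariant tomography protocol \cite{GMPWoptimal}. To use these empirical operators as joint types, one needs bounds on their marginals. Here a difficulty appears: $D_R$ can increase under a partial trace, and the measurements for overlapping subsystems do not commute.

Overlapping subsystems have been studied from other directions. Overlapping tomography \cite{CotlerWilczek,Hansenne} minimizes the number of measurement settings, and Collins \cite{Collins} showed that simultaneous typicality fails for a known state. These works do not address the exponents with which the marginals of an unknown state can be estimated.

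We study these exponents for small deviations from full-rank states, the regime of Bahadur efficiency \cite{Bahadur,Hayashi}. In this regime the marginals of Grootveld's operator keep half of Keyl's rate in the worst case. We show that no measurement guarantees more on both of two subsystems that overlap without being nested. For every family free of such pairs, we construct joint types that do guarantee more. On a chain of $h$ nested subsystems the largest possible gain is of order $1/\log h$. The construction combines Holevo's treatment of joint estimation \cite{Holevo} with the norm of triangular truncation \cite{KP}. The converse follows an analytic disc through a free-fermion state.

\section{Preliminaries}

\subsection{Notation}

Let $\mc H=\bigotimes_{i=1}^k\mb C^{d_i}$ with $2\le d_i<\infty$, and let $\mc D$ be its set of states. For $S\subseteq[k]$, we write $Y_S$ for the partial trace of $Y$ over the parties outside $S$. An \emph{observable on $S$} is a Hermitian operator on the parties in $S$, extended by the identity. We use $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_\infty$ for the operator norm.

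A \emph{family} $\mc F$ is a nonempty collection of nonempty subsets of $[k]$. Two sets \emph{cross} if they intersect and neither contains the other. A family with no crossing pair is \emph{laminar}. Its \emph{height} is the largest $h$ for which it contains a chain $S_1\subsetneq\dots\subsetneq S_h$.

Let $\rho$ have full rank, and let $\sigma=U\diag(x)U^\dagger$ with $x_1\ge\dots\ge x_d\ge x_{d+1}:=0$. The reverse relative entropy \cite{Keyl,AD} is
\begin{equation}\label{eq:DR}
D_R(\sigma\|\rho)=\sum_{l=1}^d x_l\log x_l-\sum_{l=1}^d(x_l-x_{l+1})\log\Delta_l(U^\dagger\rho U),
\end{equation}
where $\Delta_l$ is the $l$th leading principal minor. The symbol $\mb P_\rho$ denotes the law of the outcome of a measurement on $\rho^{\otimes n}$. We quote two facts.

\begin{remark}[Quantum types, {\cite[Theorem 1 and Proposition 1]{Grootveld}}]\label{rem:types}
There is a sequence of POVMs on $\mc H^{\otimes n}$ whose outcome sets $\hat\Sigma_n\subset\mc D$ have polynomial size and become dense, and whose outcome $\hat\sigma$ satisfies
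\begin{equation}\label{eq:types}
\mb P_\rho[D_R(\hat\sigma\|\rho)\ge t]\le\poly(n)\,e^{-nt}.
\end{equation}
Also, for any two states,
\begin{equation}\label{eq:pinsker}
D_R(\sigma\|\rho)\ge\tfrac14\|\sigma-\rho\|_1^2.
\end{equation}
\end{remark}

\subsection{Keyl's rate for small deviations}

For a state $\omega$ and an operator $K$, put $\|K\|_\omega^2=\Tr[\omega K^\dagger K]$. Let $x_\alpha$ be the eigenvalues of $\omega$, and take matrix entries in an eigenbasis. For an observable $X$, define
\[
C_\omega(X)=\frac12\sum_{\alpha,\beta}|x_\alpha-x_\beta|\,|X_{\alpha\beta}|^2,\qquad
V_\omega(X)=\|X\|_\omega^2+C_\omega(X)=\sum_{\alpha,\beta}\max(x_\alpha,x_\beta)|X_{\alpha\beta}|^2 .
\]
The form $C_\omega$ belongs to the modulus of the superoperator $\frac12[\omega,\cdot]$. Hence both forms are continuous in $\omega$ on all of $\mc D$. Clearly
\begin{equation}\label{eq:factor2}
\|X\|_\omega^2\le V_\omega(X)\le2\|X\|_\omega^2 .
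\end{equation}
For full-rank $\omega$ and traceless Hermitian $Y$, the dual form is
\begin{equation}\label{eq:q}
q_\omega(Y)=\sup_X\Big\{\Tr[XY]-\tfrac12V_\omega(X)\Big\}
=\frac12\sum_{\alpha,\beta}\frac{|Y_{\alpha\beta}|^2}{\max(x_\alpha,x_\beta)} .
\end{equation}
The supremum is attained at a \emph{centered} observable, meaning $\Tr[\omega X]=0$. When $\omega$ is fixed, we write $C_S,V_S,q_S$ for the forms of the marginal $\omega_S$.

\begin{lemma}[Local form of $D_R$]\label{lem:local}
If $\omega$ has full rank, then $D_R(\sigma\|\rho)=(1+o(1))\,q_\omega(\rho-\sigma)$ as $\sigma,\rho\to\omega$.
\end{lemma}
\begin{proof}
Write $Y=\rho-\sigma$ in an ordered eigenbasis of $\sigma$, with eigenvalues $x_\alpha$. Uniformly for $\sigma$ near $\omega$,
\[
\log\Delta_l(\sigma+Y)=\sum_{\alpha\le l}\log x_\alpha+\sum_{\alpha\le l}\frac{Y_{\alpha\alpha}}{x_\alpha}
-\frac12\sum_{\alpha,\beta\le l}\frac{|Y_{\alpha\beta}|^2}{x_\alpha x_\beta}+O(\|Y\|_1^3).
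\]
Insert this into \eqref{eq:DR}. The constant terms cancel, the linear terms sum to $-\Tr Y=0$, and the quadratic terms sum to $q_\sigma(Y)$. Finally, $q_\sigma$ is positive definite and continuous in $\sigma$.
\end{proof}

\subsection{Holevo's functional and triangular truncation}

Fix $\omega$, and put $\Omega(X,Y)=\im\Tr[\omega XY]$ for observables $X,Y$. This form is antisymmetric, and it vanishes when $X$ and $Y$ act on disjoint sets. If both act on $S$, then in an eigenbasis of $\omega_S$,
\begin{equation}\label{eq:omega}
|\Omega(X,Y)|\le\frac12\sum_{\alpha,\beta}|x_\alpha-x_\beta|\,|X_{\alpha\beta}|\,|Y_{\alpha\beta}| .
\end{equation}
For a finite list $\mathbf X=(X_j)$ of observables, Holevo's functional \cite[Chapter 6]{Holevo} is
\begin{equation}\label{eq:hol}
\Hol(\mathbf X)=\sum_j\|X_j\|_\omega^2+\big\|\big(\Omega(X_i,X_j)\big)_{i,j}\big\|_1
=\max_B\Big\{\sum_j\|X_j\|_\omega^2+\sum_{i,j}B_{ij}\Omega(X_i,X_j)\Big\},
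\end{equation}
where $B$ ranges over real antisymmetric matrices with $\|B\|_\infty\le1$. For any nonnegative quadratic form $Q$ and any real matrix $B$, we have
\begin{equation}\label{eq:mix}
\sum_jQ\Big(\sum_iB_{ij}X_i\Big)\le\|B\|_\infty^2\sum_jQ(X_j).
\end{equation}

\begin{lemma}[Properties of Holevo's functional]\label{lem:hol}
\leavevmode
\begin{enumerate}
\item If $X_j$ acts on $S_j$, and any two of the $S_j$ are equal or disjoint, then $\Hol(\mathbf X)\le\sum_jV_{S_j}(X_j)$.
\item For every list, $\Hol(\mathbf X)\le2\sum_j\|X_j\|_\omega^2$.
\item $\sqrt{\Hol}$ is a seminorm on lists of a fixed length.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first claim the matrix $\Omega(X_i,X_j)$ is block diagonal, so we may assume that all $S_j$ equal $S$. Then \eqref{eq:omega}, Cauchy--Schwarz and \eqref{eq:mix} give $\sum_j\Omega(\sum_iB_{ij}X_i,X_j)\le\sum_jC_S(X_j)$. The second claim is the case $S=[k]$ combined with \eqref{eq:factor2}. Applied to $-B$, it shows that each quadratic form in the maximum \eqref{eq:hol} is nonnegative, which gives the third claim.
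\end{proof}

The next lemma is the standard dyadic bound for triangular truncation (see \cite{KP}), applied to a forest. We write $A\circ B$ for the entrywise product.

\begin{lemma}[Truncation along a laminar family]\label{lem:trunc}
Let $\mc F$ be laminar with $m$ members, let $L=\lceil\log_2(m+1)\rceil$, and let $(S_j)$ be a finite list of members. Put $A_{ij}=1$ if $S_i\subsetneq S_j$, $A_{ij}=\frac12$ if $S_i=S_j$, and $A_{ij}=0$ otherwise. Then $\|A\circ B\|_\infty\le2L\|B\|_\infty$ for every $B$.
\end{lemma}
\begin{proof}
For integers $\alpha_i,\beta_j\in\{0,\dots,m\}$, split the mask $\mathbf 1[\alpha_i>\beta_j]$ into $L$ masks according to the first binary digit at which $\alpha_i$ and $\beta_j$ differ. Each of these is a union of rectangles, one for each common prefix, that share no rows and no columns. It reduces $B$ to a direct sum of submatrices. So the mask $\mathbf 1[\alpha_i>\beta_j]$ increases the norm by a factor of at most $L$.

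Number $\mc F$ from $1$ to $m$ in depth-first order. The members contained in $T$ then carry consecutive numbers $\pi(T),\dots,\pi'(T)$, with $T$ first. The claim follows from
\[
A_{ij}=\tfrac12\mathbf 1[\pi(S_i)>\pi(S_j)-1]+\tfrac12\mathbf 1[\pi(S_i)>\pi(S_j)]-\mathbf 1[\pi(S_i)>\pi'(S_j)].\qedhere
\]
\end{proof}

\subsection{Fermionic Gaussian states}

Let $\gamma_1,\dots,\gamma_{2h}$ be the Jordan--Wigner Majorana operators on $h$ qubits, so that $\gamma_1,\dots,\gamma_{2j}$ generate the operators on the first $j$ qubits. Put $\gamma(f)=\sum_lf_l\gamma_l$ for $f\in\mb C^{2h}$.

We use the following standard facts \cite{Bravyi}. For every purely imaginary Hermitian matrix $\Gamma$ with $\|\Gamma\|_\infty\le1$, there is a Gaussian state $\omega$ with
\begin{equation}\label{eq:gauss}
\Tr[\omega\gamma(f)]=0,\qquad \|\gamma(f)\|_\omega^2=\langle f,(1+\Gamma)f\rangle .
\end{equation}
Its marginal on $[j]$ is the Gaussian state of the leading $2j\times2j$ block $\Gamma_j$. After a real orthogonal change of the first $2j$ Majorana operators, this marginal equals $2^{-j}\prod_{l\le j}(1+i\nu_l\gamma'_{2l-1}\gamma'_{2l})$. Here $\nu_l\ge0$, and $\Gamma_j$ has eigenvalues $\pm\nu_l$ on the $l$th pair of new coordinates.

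\begin{lemma}[Linear observables]\label{lem:gauss}
If $f$ is real and supported on the first $2j$ coordinates, then $C_{[j]}(\gamma(f))=\langle f,|\Gamma_j|f\rangle\le\|f\|_2\|\Gamma_jf\|_2$.
\end{lemma}
\begin{proof}
Let $f'$ be $f$ in the new coordinates. In the occupation basis of the new modes, $\gamma(f)$ connects only strings that differ in one place $l$, with squared amplitude $(f'_{2l-1})^2+(f'_{2l})^2$. The sum of $\frac12|x_\alpha-x_\beta|$ over ordered pairs of such strings is $\nu_l$.
\end{proof}

\section{Joint Types}

\begin{definition}[Joint types and efficiency]\label{def:eff}
A \emph{scheme} for $\mc F$ is a sequence of POVMs on $\mc H^{\otimes n}$ whose outcome specifies a state $\hat\sigma_S$ on each $S\in\mc F$. It is a \emph{joint type scheme} if the $\hat\sigma_S$ are the marginals of a single outcome $\hat\sigma\in\hat\Sigma_n$, where the sets $\hat\Sigma_n\subset\mc D$ have polynomial size and become dense.

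A scheme \emph{has efficiency $a$ on $S$} if, for every full-rank $\omega\in\mc D$, there is an $r>0$ such that
\begin{equation}\label{eq:eff}
\limsup_{n\to\infty}\frac1n\log\mb P_\rho\big[D_R(\hat\sigma_S\|\rho_S)\ge t\big]\le-at
\qquad\text{whenever }\|\rho-\omega\|_1<r,\quad 0<t<r .
\end{equation}
Let $e(\mc F)$ be the supremum of those $a$ for which some joint type scheme has efficiency $a$ on every $S\in\mc F$.
\end{definition}

The classical analog of $e(\mc F)$ equals $1$ for every family. The quantum answer is as follows.

\begin{theorem}[Quantum Joint Types]\label{thm:main}
For all local dimensions $2\le d_i<\infty$ and every family $\mc F$:
\begin{enumerate}
\item (Crossing sets): If two members of $\mc F$ cross, then $e(\mc F)=1/2$.
\item (Small height): If $\mc F$ is laminar of height $1$, then $e(\mc F)=1$. If it is laminar of height $2$, then $e(\mc F)=2/3$.
\item (Large height): If $\mc F$ is laminar with $m$ members and height $h\ge2$, then
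\begin{equation}\label{eq:main}
\frac12+\frac1{2000\lceil\log_2(m+1)\rceil}\le e(\mc F)\le\frac12+\frac{c}{\log h},
\end{equation}
where $c$ is an absolute constant. In particular, a chain of $h$ sets has $e(\mc F)=\frac12+\Theta(1/\log h)$.
\end{enumerate}
The upper bounds remain valid for arbitrary schemes, with any number of outcomes and with no consistency between the $\hat\sigma_S$.
\end{theorem}

This section proves the lower bounds on $e(\mc F)$, and Section \ref{sec:converse} proves the upper bounds. We begin with what the existing construction provides.

\begin{proposition}[Marginals of quantum types]\label{prop:half}
The scheme of Remark \ref{rem:types} has efficiency $a$ on every $S$, for every $a<1/2$.
\end{proposition}
\begin{proof}
By \eqref{eq:factor2}, $V_\omega(X)\le2V_S(X)$ for $X$ on $S$. Hence $q_S(Y_S)\le2q_\omega(Y)$ by \eqref{eq:q}. For $\rho$ near $\omega$ and $t$ small, \eqref{eq:pinsker} and Lemma \ref{lem:local} now show that $D_R(\hat\sigma\|\rho)<at$ implies $D_R(\hat\sigma_S\|\rho_S)<t$. Apply \eqref{eq:types}.
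\end{proof}

To do better, we reduce the construction of joint types to a single-copy inequality. The ancilla in the proof is Holevo's device \cite{Holevo}. The corresponding attainability results at the central-limit scale are in \cite{HM,KG,YFG}. We need exponents, so we give a direct argument.

\begin{proposition}[Single-copy criterion]\label{prop:criterion}
Let $0<a\le1$. Suppose that for every full-rank $\omega$ and every finite list of observables $X_j$ on sets $S_j\in\mc F$,
\begin{equation}\label{eq:criterion}
a\Hol(\mathbf X)\le\sum_jV_{S_j}(X_j).
\end{equation}
Then $e(\mc F)\ge a$.
\end{proposition}
\begin{proof}
Fix $0<b<a$ and $0<\eta<1$. The first three steps construct a scheme that works near one full-rank state $\omega$.

\emph{Step 1: choosing a covariance.}
Let $\mc X$ be the real space of centered observables, and $\mc X_S$ the subspace of those on $S$. Let $G$ be the Hermitian matrix of the form $\Tr[\omega XY]$ in a basis of $\mc X$. We claim that there is a real symmetric matrix $Q$ with
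\begin{equation}\label{eq:Q}
Q\ge G,\qquad bQ(X)\le V_S(X)\quad\text{for all }S\in\mc F,\ X\in\mc X_S .
\end{equation}

Suppose not. Then the convex set of tuples $(Q|_{\mc X_S})_S$ with $Q\ge G$ misses the open convex set of tuples of forms $(W_S)_S$ with $W_S<V_S/b$. A nonzero separating functional is bounded above on the second set, so it is positive. It therefore has the form $(W_S)_S\mapsto\sum_jW_{S_j}(X_j)$ for a nonzero list $X_j\in\mc X_{S_j}$. Thus every $Q\ge G$ satisfies
\[
\sum_jQ(X_j)\ge\frac1b\sum_jV_{S_j}(X_j).
\]
Let $\Xi$ be the matrix whose columns are the coordinates of the $X_j$, let $J=(\Xi\Xi^T+\epsilon)^{1/2}$, and take
\[
Q=\re G+J^{-1}\,|J(\im G)J|\,J^{-1},
\]
with entrywise real and imaginary parts. This matrix is real and satisfies $Q\ge G$. Moreover,
\[
\sum_jQ(X_j)\le\Tr[J^2Q]=\Tr[J^2\re G]+\|J(\im G)J\|_1\longrightarrow\Hol(\mathbf X)\qquad(\epsilon\to0),
\]
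by the polar decomposition of $\Xi$. Since $\sum_jV_{S_j}(X_j)>0$ and $b<a$, this contradicts \eqref{eq:criterion}.

\emph{Step 2: the measurement.}
We have $Q\ge\re G>0$, so we can choose the basis $X_1,\dots,X_p$ of $\mc X$ to make $Q$ the identity. Then $1-G$ is the Gram matrix of some vectors $v_i\in\mb C^p$. Attach to each copy an ancilla $\mb C|0\rangle\oplus\mb C^p$ in the state $|0\rangle$, write $\rho'=\rho\otimes|0\rangle\langle0|$, and put
\[
Z_i=X_i\otimes\mathbf 1+\mathbf 1\otimes\big(|v_i\rangle\langle0|+|0\rangle\langle v_i|\big).
\]
Then $\Tr[\omega'Z_iZ_j]=\delta_{ij}$, and $\Tr[\rho'Z_i]=\Tr[\rho X_i]=:\mu_i$.

Let $\bar Z_i$ be the average of $Z_i$ over the $n$ copies. For $i=1,\dots,p$ in turn, apply the instrument with Kraus operators
\[
\Big(\frac n{2\pi\eta}\Big)^{1/4}\exp\Big(-\frac{n(y_i-\bar Z_i)^2}{4\eta}\Big),\qquad y_i\in\mb R .
\]
Weight this instrument by $e^{n\lambda_iy_i}$ and integrate over $y_i$. A matrix entry between eigenvalues $z,z'$ of $\bar Z_i$ is then multiplied by
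\[
e^{n\eta\lambda_i^2/2}\,e^{n\lambda_i(z+z')/2}\,e^{-n(z-z')^2/(8\eta)} .
\]
The last factor is $\mb E\,e^{\mathrm in\theta_i(z-z')}$ for a centered Gaussian $\theta_i$ of variance $1/(4\eta n)$. Taking the $\theta_i$ independent, we obtain
\begin{equation}\label{eq:mgf}
\mb E_\rho\,e^{n\lambda\cdot y}=e^{n\eta|\lambda|^2/2}\,\mb E_\theta\,e^{n\varphi(\lambda,\theta)},
\end{equation}
where
\[
\varphi(\lambda,\theta)=\log\Tr[g\rho'g^\dagger],\qquad
g=e^{(\lambda_p/2+\mathrm i\theta_p)Z_p}\cdots e^{(\lambda_1/2+\mathrm i\theta_1)Z_1}.
\]

The variable $\theta$ enters only through unitaries. Hence $\varphi(0,\theta)=0$, and the derivatives of $\varphi$ up to order three are bounded uniformly in $|\lambda|\le1$, $\theta\in\mb R^p$ and $\rho$. Each mixed derivative $\partial_{\lambda_i}\partial_{\theta_j}\varphi(0,0)$ is a multiple of $\Tr(\rho'[Z_i,Z_j])$, which vanishes at $\rho=\omega$. So, for $\|\rho-\omega\|_1\le r_0$,
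\[
\nabla_\lambda\varphi(0,\theta)=\mu+O(r_0|\theta|+|\theta|^2),\qquad
\nabla^2_\lambda\varphi(0,\theta)=1+O(r_0+|\theta|).
\]
Taylor's theorem in $\lambda$ gives, for $|\lambda|\le r_0$ and all $\theta$,
\[
\varphi(\lambda,\theta)\le\lambda\cdot\mu+\tfrac12|\lambda|^2+O(r_0)\big(|\lambda|^2+|\theta|^2\big).
\]
Choose $r_0$ so small that the factor $O(r_0)$ is at most $\eta$. Since $\mb E\,e^{n\eta|\theta|^2}=2^{p/2}$, equation \eqref{eq:mgf} yields
\[
\mb E_\rho\,e^{n\lambda\cdot(y-\mu)}\le2^{p/2}e^{n(1+3\eta)|\lambda|^2/2}.
\]
For $s'<s\le r_0$, the set $\{|y-\mu|\ge s\}$ is covered by finitely many half-spaces at distance $s'$ from $\mu$. Applying Chernoff's bound to each and letting $s'\uparrow s$, we find
\begin{equation}\label{eq:tail}
\limsup_{n\to\infty}\frac1n\log\mb P_\rho[\,|y-\mu|\ge s\,]\le-\frac{s^2}{2(1+3\eta)} .
\end{equation}

\emph{Step 3: the empirical operator.}
Fix a $1/n$-net $\hat\Sigma_n\subset\mc D$ of polynomial size, independent of $\omega$. Let $\tilde\sigma$ be the unit-trace Hermitian operator with $\Tr[\tilde\sigma X_i]=y_i$, and output a nearest point $\hat\sigma$ of the net.

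Suppose that $\rho$ is close to $\omega$, that $s$ is small, and that $|y-\mu|<s$. Then $\tilde\sigma$ is a state close to $\omega$, and the coordinates $\hat y$ of $\hat\sigma$ satisfy $|\hat y-\mu|\le s+O(1/n)$. Lemma \ref{lem:local}, together with \eqref{eq:q} and \eqref{eq:Q}, gives for large $n$
\[
D_R(\hat\sigma_S\|\rho_S)\le(1+\eta)\,q_S(\hat\sigma_S-\rho_S)\le(1+\eta)\frac{|\hat y-\mu|^2}{2b}<(1+2\eta)\frac{s^2}{2b}.
\]
By \eqref{eq:tail}, condition \eqref{eq:eff} therefore holds at this $\omega$ for all $S\in\mc F$, with some radius $r_\omega$ and with $a$ replaced by
\[
b'=\frac b{(1+2\eta)(1+3\eta)} .
\]

\emph{Step 4: removing the dependence on $\omega$.}
The full-rank states form an open subset of an affine space. Cover this set by a sequence of compact sets $N_\alpha$ that is locally finite in it, with each $N_\alpha$ inside the open ball $U_\alpha$ of radius $r_{\omega_\alpha}$ around some full-rank $\omega_\alpha$. Apply the scheme of Remark \ref{rem:types} to $\lceil\eta n\rceil$ copies, with outcome $\sigma_0$. On the remaining copies, run the scheme for $\omega_\alpha$, where $\alpha$ is the first index with $\sigma_0\in N_\alpha$. If $\sigma_0$ is singular, use $\alpha=1$.

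Let $\omega$ be any full-rank state. It lies in finitely many $N_\alpha$. Choose $s>0$ so that the ball of radius $2s$ around $\omega$ consists of full-rank states, meets only these $N_\alpha$, and lies in all the corresponding $U_\alpha$. If $\|\rho-\omega\|_1<s$, then $\sigma_0$ leaves this ball with probability at most $\poly(n)e^{-\eta ns^2/4}$, by \eqref{eq:types} and \eqref{eq:pinsker}. For small $t$ this term does not affect \eqref{eq:eff}. The combined scheme thus has efficiency $(1-\eta)b'$ on all of $\mc F$. Let $\eta\downarrow0$ and $b\uparrow a$.
\end{proof}

We now verify \eqref{eq:criterion} for laminar families. The first value below corresponds to sharing the copies among the levels of the family, and its gain over $1/2$ is exponentially small in $h$. The second value is the one needed for long chains.

\begin{proposition}[Laminar families]\label{prop:laminar}
Let $\mc F$ be laminar with $m$ members and height $h$, and let $L=\lceil\log_2(m+1)\rceil$. Then \eqref{eq:criterion} holds for both
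\[
a=\frac1{2-2^{1-h}}\qquad\text{and}\qquad a=\frac12+\frac1{2000L}.
\]
\end{proposition}
\begin{proof}
\emph{First value.}
Let $l_j\in[h]$ be the depth of $S_j$, that is, the number of members containing it. Members of equal depth are equal or disjoint, and $S_j$ lies in one member of each depth $l\le l_j$. Write $\mathbf X=\sum_{l=1}^h\mathbf Y^{(l)}$, where $Y^{(l)}_j$ is $2^{-l}X_j$ for $l<l_j$, is $2^{1-l}X_j$ for $l=l_j$, and is zero otherwise.

The weights $t_l=2^{1-l}a$ sum to $1$. Apply Lemma \ref{lem:hol}(3) and Cauchy--Schwarz, then Lemma \ref{lem:hol}(1) at each depth, and then \eqref{eq:factor2}:
\[
\Hol(\mathbf X)\le\sum_l\frac{\Hol(\mathbf Y^{(l)})}{t_l}
\le\sum_jV_{S_j}(X_j)\Big(\sum_{l<l_j}\frac{2\cdot4^{-l}}{t_l}+\frac{4^{1-l_j}}{t_{l_j}}\Big)
=\frac1a\sum_jV_{S_j}(X_j).
\]

\emph{Second value.}
Normalize so that $\sum_j\|X_j\|_\omega^2=1$, and put $\tau=1/(20L)$. In an eigenbasis of $\omega_{S_j}$, write $X_j=X_j'+X_j''$, where $X_j'$ keeps exactly the entries with $|x_\alpha-x_\beta|\le\tau(x_\alpha+x_\beta)$. Let $\kappa=\sum_j\|X_j''\|_\omega^2$. Then
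\begin{equation}\label{eq:split}
\sum_j\|X_j'\|_\omega^2=1-\kappa,\qquad\sum_jV_{S_j}(X_j)\ge1+\tau\kappa .
\end{equation}
If $\kappa\ge1/50$, Lemma \ref{lem:hol}(2) gives $a\Hol(\mathbf X)\le2a=1+\tau/50$, and \eqref{eq:criterion} follows.

Suppose that $\kappa<1/50$. By \eqref{eq:omega} and Cauchy--Schwarz,
\[
|\Omega(Y,X_j')|\le\tau\|Y\|_\omega\|X_j'\|_\omega\qquad\text{for every observable $Y$ on $S_j$.}
\]
Let $B$ be a real antisymmetric contraction, and take $A$ from Lemma \ref{lem:trunc}. Since $\mc F$ is laminar, $A_{ij}+A_{ji}=1$ unless $S_i$ and $S_j$ are disjoint, and in that case $\Omega(X_i',X_j')=0$. The observable $Y_j=\sum_iA_{ij}B_{ij}X_i'$ acts on $S_j$. Hence, by \eqref{eq:mix},
\[
\sum_{i,j}B_{ij}\Omega(X_i',X_j')=2\sum_j\Omega(Y_j,X_j')\le2\tau\|A\circ B\|_\infty\le4\tau L=\tfrac15 .
\]
So $\Hol(\mathbf X')\le6/5$. Lemma \ref{lem:hol} gives $\sqrt{\Hol(\mathbf X)}\le\sqrt{6/5}+\sqrt{2\kappa}<1.3$. Thus $a\Hol(\mathbf X)<1$, and \eqref{eq:criterion} follows from \eqref{eq:split}.
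\end{proof}

\section{Converse Bounds}\label{sec:converse}

Condition \eqref{eq:eff} gives no control at the scale $n^{-1/2}$, so Holevo's bound on variances does not apply to it directly. We use subharmonicity instead. For a state $\omega$ and an operator $K$, put
\[
\delta_S(K)=\inf_{X\text{ observable on }S}\big\{\|K-X\|_\omega^2+C_S(X)\big\}\le\|K\|_\omega^2 .
\]
Below, $\mb E_w$ is the average over the unit circle.

\begin{lemma}[Analytic discs]\label{lem:disc}
Suppose a scheme has efficiency $a_S>0$ on each $S\in\mc F$. Let $\omega$ be any state, possibly singular. Let $K(w)$ be operator-valued and holomorphic near the closed unit disc, with $K(0)=0$ and $\Tr[\omega K(w)]=0$. Then
\begin{equation}\label{eq:disc}
2\,\mb E_w\max_{S\in\mc F}a_S\Big(\|K(w)\|_\omega^2-\delta_S(K(w))\Big)\le\mb E_w\|K(w)\|_\omega^2 .
\end{equation}
\end{lemma}
\begin{proof}
First let $\omega$ have full rank, and fix a small $\epsilon>0$. Let $E_n$ be the effect of the event that $\|\hat\sigma_S-\omega_S\|_1\le\epsilon^2$ for all $S\in\mc F$. By \eqref{eq:pinsker} and \eqref{eq:eff}, $\Tr[E_n\omega^{\otimes n}]\to1$. Put $g=1+\epsilon K(w)$ and
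\[
\rho(w)=\frac{g\omega g^\dagger}{1+\epsilon^2\|K(w)\|_\omega^2}=\omega+\epsilon Y(w)+O(\epsilon^2),\qquad Y=K\omega+\omega K^\dagger .
\]
The map $w\mapsto E_n^{1/2}(g\omega^{1/2})^{\otimes n}$ is holomorphic, so the logarithm of its Hilbert--Schmidt norm is subharmonic. The mean value inequality gives
\begin{equation}\label{eq:jensen}
\frac1n\log\Tr[E_n\omega^{\otimes n}]\le\epsilon^2\,\mb E_w\|K(w)\|_\omega^2+\mb E_w\frac1n\log\Tr[E_n\rho(w)^{\otimes n}].
\end{equation}

On the event defining $E_n$, Lemma \ref{lem:local} gives $D_R(\hat\sigma_S\|\rho(w)_S)\ge\epsilon^2q_S(Y(w)_S)-o(\epsilon^2)$, uniformly in $w$. For small $\epsilon$ we may therefore apply \eqref{eq:eff} to get
\[
\limsup_{n\to\infty}\frac1n\log\Tr[E_n\rho(w)^{\otimes n}]\le-\epsilon^2\max_Sa_Sq_S(Y(w)_S)+o(\epsilon^2).
\]
The last integrand in \eqref{eq:jensen} is nonpositive, so Fatou's lemma applies. Letting $n\to\infty$ and then $\epsilon\to0$, we find
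\[
\mb E_w\max_Sa_Sq_S(Y(w)_S)\le\mb E_w\|K(w)\|_\omega^2 .
\]
This is \eqref{eq:disc}, because substituting $2X$ for $X$ in \eqref{eq:q} gives
\begin{equation}\label{eq:qdelta}
\tfrac12q_S(Y_S)=\sup_{X\text{ on }S}\big\{2\re\Tr[\omega XK]-V_S(X)\big\}=\|K\|_\omega^2-\delta_S(K).
\end{equation}

For singular $\omega$, apply the result to full-rank states $\tilde\omega\to\omega$ and to $K-\Tr[\tilde\omega K]\mathbf 1$. The second equality in \eqref{eq:qdelta} holds for all states. It exhibits $\|K\|_\omega^2-\delta_S(K)$ as a nonnegative lower semicontinuous function of $(\omega,K)$, so Fatou's lemma gives \eqref{eq:disc} in the limit.
\end{proof}

Since singular states are allowed, it suffices to give examples on qubits. We embed a qubit into each party that we use, extend its operators by zero, and place the other parties in a fixed pure product state. This changes neither $\|\cdot\|_\omega$ nor $C_S$.

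\begin{proposition}[Two subsystems]\label{prop:pair}
Suppose a scheme has positive efficiencies $a_S$ on $S$ and $a_T$ on $T$. Then $a_S\le1$. If $S$ and $T$ cross, then $a_S+a_T\le1$. If $S\subsetneq T$, then $2a_S+a_T\le2$.
\end{proposition}
\begin{proof}
Let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices. For a maximally mixed qubit in $S$ and $K=w\mathsf Z$, we have $\delta_S(K)\le(\im w)^2$. So \eqref{eq:disc} gives $a_S\le1$.

For the other claims we need a disc whose boundary stays near the two coordinate axes. It comes from the usual example showing that harmonic conjugation is unbounded on $L^1$. For $0<R<1$, let
\[
\zeta(w)=\frac{w}{\sqrt{1+R^2w^4}}=\xi_1+i\xi_2,\qquad\text{so that}\qquad
R\zeta^2=\frac1{2i}\Big(\frac1{1-iRw^2}-\frac1{1+iRw^2}\Big).
\]
Both fractions in the bracket have positive real part with mean $1$, so $\mb E_w|\xi_1\xi_2|\le1/(2R)$. Also $\mb E_w\zeta^2=0$, so $\mb E_w\xi_1^2=\mb E_w\xi_2^2=\frac12\mb E_w|1+R^2w^4|^{-1}$, which diverges as $R\uparrow1$. For $\alpha,\beta\ge0$ we have $\max(\alpha\xi_1^2,\beta\xi_2^2)\ge\alpha\xi_1^2+\beta\xi_2^2-\sqrt{\alpha\beta}\,|\xi_1\xi_2|$. Therefore
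\begin{equation}\label{eq:axes}
2\,\mb E_w\max(\alpha\xi_1^2,\beta\xi_2^2)\le\mb E_w|\zeta|^2\ \text{ for all }R\qquad\Longrightarrow\qquad\alpha+\beta\le1 .
\end{equation}

If $S$ and $T$ cross, label parties so that $1\in S\cap T$, $2\in S\setminus T$ and $3\in T\setminus S$. Take
\[
P=\mathsf Z_1\mathsf Z_2,\qquad P'=\mathsf X_1\mathsf X_3,\qquad\omega=\tfrac18(1+\mathsf Y_1\mathsf Z_2\mathsf X_3),\qquad K=\zeta P .
\]
Then $\|K\|_\omega=|\zeta|$ and $\|P'-iP\|_\omega=0$. Both marginals are maximally mixed on their qubits, so $C_S(P)=C_T(P')=0$. The observables $\xi_1P$ and $\xi_2P'$ give $\delta_S(K)\le\xi_2^2$ and $\delta_T(K)\le\xi_1^2$. By \eqref{eq:disc} and \eqref{eq:axes}, $a_S+a_T\le1$.

If $S\subsetneq T$, let $1\in S$ and $2\in T\setminus S$. Take
\[
P=\mathsf Z_1,\qquad P'=\mathsf X_1\mathsf X_2,\qquad\omega=\tfrac14(1+\mathsf Y_1\mathsf X_2),\qquad K=\zeta P .
\]
Again $\|P'-iP\|_\omega=0$ and $\delta_S(K)\le\xi_2^2$. Now $C_T(P')=1$, and the observable $\frac12\xi_2P'$ gives $\delta_T(K)\le\xi_1^2+\frac12\xi_2^2$. Hence $a_S+a_T/2\le1$.
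\end{proof}

Taking $T=[k]$ and $a_T=1$ shows that Proposition \ref{prop:half} is sharp on every proper subsystem. In the other direction, efficiency $1$ on a proper subsystem rules out any positive efficiency on the whole system.

For a chain, these pairwise constraints stop at $2/3$. To go further we use a disc whose boundary visits all the sets of the chain in turn.

\begin{proposition}[Long chains]\label{prop:chain}
There is an absolute constant $c$ with the following property. If a scheme has efficiency $a$ on each of $S_1\subsetneq\dots\subsetneq S_h$, where $h\ge2$, then $a\le\frac12+c/\log h$.
\end{proposition}
\begin{proof}
Since $a\le1$, we may assume that $h$ is large. All implied constants below are absolute. Use one qubit from each $S_j\setminus S_{j-1}$, with $S_0=\emptyset$, so that $S_j$ holds the first $j$ qubits.

\emph{Step 1: the state.}
On $L^2$ of the circle, with normalized measure, define $\Gamma e^{il\theta}=\operatorname{sgn}(l)e^{il\theta}$. This is a self-adjoint contraction that maps real functions to imaginary ones. Divide $[0,2\pi)$ into $2h$ equal arcs, and let $\Pi$ project onto the functions that are constant on each arc. The normalized indicators of the arcs, in order, identify the range of $\Pi$ with $\mb C^{2h}$. Let $\omega$ be the Gaussian state \eqref{eq:gauss} of $\Pi\Gamma\Pi$. The first $j$ qubits correspond to the interval $I_j=[0,2\pi j/h)$.

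\emph{Step 2: a function that is nearly real on one side of a point and nearly imaginary on the other.}
Put $\ell=\frac12\log h$ and $R=1-e^{-\ell}$, and define
\[
\psi(z)=-\log(1-Rz),\qquad\Phi=e^{i\pi/4}e^{\psi/2}\,\psi\,(\ell-\psi).
\]
The function $\Phi$ is holomorphic near the closed disc, and $\Phi(0)=0$. For $z=e^{i\vartheta}$ with $|\vartheta|<\pi$, write $\psi=u+iv$. Then $-\log2\le u\le\ell$ and $|v|<\pi/2$, and $v$ has the sign of $\vartheta$. Furthermore,
\[
e^{-u}=|1-Rz|\asymp e^{-\ell}+|\vartheta|,\qquad
\cos v=\frac{e^{-u}+(1-R^2)e^u}2\le e^{-u}+e^{u-\ell}.
\]
In particular, $\int e^u\,d\vartheta=O(\ell)$ and $u(\ell-u)\cos v=O(\ell)$.

We have $\psi(\ell-\psi)=u(\ell-u)+O(\ell)$. The phase $e^{i\pi/4+iv/2}$ equals $1+O(\cos v)$ for $\vartheta<0$, and $i+O(\cos v)$ for $\vartheta>0$. So $\im\Phi=O(\ell e^{u/2})$ for $\vartheta<0$, and $\re\Phi=O(\ell e^{u/2})$ for $\vartheta>0$. It follows that
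\begin{equation}\label{eq:phase}
\int_{-\pi}^0|\im\Phi|^2d\vartheta+\int_0^\pi|\re\Phi|^2d\vartheta=O(\ell^3).
\end{equation}

Next, $|\Phi|^2=O(\ell^4e^u)$ everywhere, and $|\Phi|^2\asymp\ell^4/\vartheta$ for $e^{-2\ell/3}\le\vartheta\le e^{-\ell/3}$. Hence
\begin{equation}\label{eq:mass}
\|\Phi\|_2^2\asymp\ell^5 .
\end{equation}
We also have $|\vartheta||\Phi|^2=O(\ell^2|\psi|^2)$, where $\|\psi\|_2^2\le\pi^2/6$, and $|\Phi'|=O(\ell^2e^{3\ell/2})$. Since $h=e^{2\ell}$, these bounds give
\begin{equation}\label{eq:errors}
\int_{-\pi}^{\pi}|\vartheta||\Phi|^2d\vartheta=O(\ell^2),\qquad
\int_0^{2\pi/h}|\Phi|^2d\vartheta=O(1),\qquad
\frac1h\sup_{|z|=1}|\Phi'|=O(1).
\end{equation}

\emph{Step 3: the disc.}
Let $\Phi_w(\theta)=\Phi(we^{i\theta})$ and $K(w)=\gamma(\Pi\Phi_w)$. This satisfies the hypotheses of Lemma \ref{lem:disc}. For $|w|=1$ we have
\begin{equation}\label{eq:hardy}
\Gamma\Phi_w=\Phi_w,\qquad\Gamma\overline{\Phi_w}=-\overline{\Phi_w},\qquad\|\Pi\Phi_w-\Phi_w\|_2=O(1),
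\end{equation}
the last by \eqref{eq:errors}. By \eqref{eq:gauss}, $\|K(w)\|_\omega=\sqrt2\|\Phi\|_2+O(1)$, so $\|K(w)\|_\omega^2\asymp\ell^5$.

Write $w=e^{-i\phi}$ with $0<\phi\le2\pi$, let $j=\lceil h\phi/2\pi\rceil$, and put
\[
b(w)^2=1+\|\mathbf 1_{I_j}\im\Phi_w\|_2^2+\|(1-\mathbf 1_{I_j})\re\Phi_w\|_2^2 .
\]
Substitute $\theta=\phi+\vartheta$. For fixed $\vartheta$ and uniform $\phi$, this sum leaves $[0,2\pi)$ with probability $|\vartheta|/2\pi$. When it does not, it lies in $I_j$ if $\vartheta<0$, and outside $I_j$ if $\vartheta\ge2\pi/h$. Thus \eqref{eq:phase} and \eqref{eq:errors} give
\begin{equation}\label{eq:b}
\mb E_w\,b(w)^2=O(\ell^3).
\end{equation}

Now take $f=2\,\mathbf 1_{I_j}\Pi\re\Phi_w$, so that $\gamma(f)$ is an observable on $S_j$. It satisfies $\|f\|_2\le2\|\Phi\|_2$ and $\|f-\Phi_w-\overline{\Phi_w}\|_2=O(b)$. By \eqref{eq:hardy}, the operator $1+\Gamma$ annihilates $\overline{\Phi_w}$, and $\Gamma(\Phi_w+\overline{\Phi_w})=2i\im\Phi_w$. Consequently,
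\[
\|K(w)-\gamma(f)\|_\omega=\|(1+\Gamma)^{1/2}(\Pi\Phi_w-f)\|_2=O(b),\qquad
\|\Gamma_jf\|_2\le\|\mathbf 1_{I_j}\Gamma f\|_2=O(b).
\]
Lemma \ref{lem:gauss} gives $\delta_{S_j}(K(w))=O(b^2+b\|\Phi\|_2)$. By \eqref{eq:mass}, \eqref{eq:b} and Cauchy--Schwarz, the average of this quantity is $O(\ell^4)$. Dividing \eqref{eq:disc} by $\mb E_w\|K(w)\|_\omega^2\asymp\ell^5$, we obtain $2a(1-O(1/\ell))\le1$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\leavevmode
\begin{enumerate}
\item Proposition \ref{prop:half} gives $e(\mc F)\ge1/2$. Proposition \ref{prop:pair}, applied to a crossing pair, gives the reverse inequality.
\item Propositions \ref{prop:criterion} and \ref{prop:laminar} give $e(\mc F)\ge1/(2-2^{1-h})$. This equals $1$ for $h=1$ and $2/3$ for $h=2$, and Proposition \ref{prop:pair} matches both values.
\item The lower bound in \eqref{eq:main} follows from the second value in Proposition \ref{prop:laminar}, through Proposition \ref{prop:criterion}. The upper bound is Proposition \ref{prop:chain}.
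\end{enumerate}
Propositions \ref{prop:pair} and \ref{prop:chain} were proved for arbitrary schemes.
\end{proof}

The achievability part of Theorem \ref{thm:main} is local. It claims nothing about singular states or large values of $t$, and the measurement may depend on $\mc F$. The converse part applies a fortiori to any global bound of the form $\poly(n)e^{-ant}$. We have not determined the constant in the $1/\log h$ term. The two sides of \eqref{eq:main} also differ in order when $\log m$ is much larger than $\log h$.

The closest earlier results concern one system at a time. Grootveld, Maloney, Pollack and Wu proved that $D_R$ is the optimal covariant rate \cite{GMPWoptimal}, and found that a pretty good measurement has the rate $-\log F$, where $F$ is the fidelity \cite{GMPWrefined}. The latter rate is monotone under partial traces, so it offers another route to the value $1/2$ in Proposition \ref{prop:half}. Theorem \ref{thm:main} says when this value can be beaten and, for chains, by how much. Finally, the state in Proposition \ref{prop:chain} has correlations of the kind found in critical free-fermion chains, whose single-particle entanglement spectrum on $h$ sites is known to have spacing of order $1/\log h$ \cite{Peschel}. Our proof does not use that fact.

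\end{document}
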